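# THE DA SILVA–OLIVEIRA PROXIMAL ALGORITHM CAN ESCAPE TO INFINITY ON SOLVABLE CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Da Silva and Oliveira asked whether their proximal algorithm with metric $X^{-r}$ remains globally convergent when the complementarity problem has an unbounded solution set. We show that it does not, even for smooth convex minimization. Fix any $r\ge1$ and any positive lower and upper bounds, tending to zero, on the size of the regularization. We construct one solvable problem, in at most four variables, on which every exact run that starts in a certain open set and respects these bounds tends to infinity and stays at distance at least one from the solutions. In contrast, with vanishing regularization and summable errors, the algorithm converges on every solvable monotone linear complementarity problem.

**Key words:** Nonlinear complementarity problem, variable metric, proximal regularization, counterexample.

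## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$
We write $S^*$ for its solution set. When $F=\nabla f$ with $f$ convex, $S^*$ is the set of minimizers of $f$ on the nonnegative orthant.

For $P_0$-functions, Facchinei and Kanzow [8] studied the Tikhonov regularization, and Yamashita, Imai and Fukushima [15] the proximal one. Da Silva and Oliveira [6, 7] used, at an iterate $x^k>0$, the function
$$F^k(x)=F(x)+c_k(X^k)^{-r}(x-x^k),\qquad X^k=\operatorname{diag}(x^k),\quad r\ge1. \tag{1.1}$$
Under their hypotheses on the parameters and tolerances, if $S^*$ is nonempty and bounded, then the iterates are bounded and their cluster points are solutions [7, Theorem 5.2]. They left open whether the boundedness of $S^*$ can be removed. They also proposed studying monotone functions and the role of $r$.

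For general $P_0$-functions a negative answer is easy. The usual example of an unbounded Tikhonov trajectory, $F(x)=(x_2-1,0)$ (see [8]), also defeats the exact iteration when $x_2^0<1$. The substantial case is the monotone one, where the classical proximal method [11] and the logarithmic-quadratic method [2] converge without any boundedness of $S^*$.

General theorems on variable metrics, such as [5], need uniform bounds and a summability condition on the changes of metric, which (1.1) does not supply. For minimization, Souza and Oliveira [12] obtained a weak form of convergence for diagonal metrics, with parameters chosen to keep the iterates interior. The closest negative results known to us are those of Bolte and Pauwels [4]. They construct bounded nonconvergent mirror descent sequences and Hessian Riemannian trajectories for specially designed kernels. Here the metric is prescribed, and one problem has to defeat a whole family of parameter choices.

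In this paper we prove that the boundedness of $S^*$ cannot be removed for any $r\ge1$, even if $F$ is the Lipschitz gradient of a $C^\infty$ convex function (Theorem 5.1). The function depends only on $r$ and on prescribed vanishing lower and upper bounds for the regularization. Between these bounds the parameters are arbitrary, and may be chosen with full knowledge of $F$. All the resulting exact runs from an open set escape to infinity without approaching $S^*$.

The case $1\le r<2$ is the delicate one. There the flow $\dot x=-X^r\nabla f(x)$ has bounded trajectories, because a coercive Bregman distance to a solution is nonincreasing along it (see [1]). The divergence must therefore come from the discretization. Indeed, a large constant parameter solves the very same problems (Theorem 5.6). We also show that, for every $r\ge1$, no monotone affine function can serve as an example (Theorem 5.4).

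Section 2 collects the tools. Sections 3 and 4 give the constructions for $r<2$ and $r\ge2$. Section 5 contains the main theorem and the convergence results that delimit it.

## 2 Preliminaries

### 2.1 Symbols and Notations

Inequalities between vectors are componentwise, and $[a]_+=\max\{a,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. For $x^k>0$ and $c_k>0$ we put
$$D_k=c_k(X^k)^{-r},\qquad m_k=\min\{1,x_1^k,\dots,x_n^k\},\qquad \varepsilon_k=c_km_k^{-r}.$$
The number $\varepsilon_k$ measures the size of the regularization, since
$$\varepsilon_k=\max\{c_k,\|D_k\|\},\qquad \|D_kx^k\|_\infty\le\varepsilon_k. \tag{2.1}$$

### 2.2 Runs and Bands

From now on $F$ is continuous and monotone. The NCP for $F^k$ has a unique solution $\bar x^k$ [7, Theorem 4.4], which is characterized by
$$\bar x_i^k=\big[x_i^k-c_k^{-1}(x_i^k)^rF_i(\bar x^k)\big]_+,\qquad i=1,\dots,n. \tag{2.2}$$
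A *run* is a sequence $x^k>0$ with $\|x^{k+1}-\bar x^k\|\le\beta_{k+1}$, where the $\beta_k$ are tolerances. Algorithm 1 of [7] produces runs that also pass a residual test for $F^k$. A run is *exact* if $x^{k+1}=\bar x^k$ for all $k$. An exact run passes both tests, whatever the tolerances.

The hypotheses of [7] are the following:

**(A)** $D_k(x^{k+1}-x^k)\to0$ when $\{x^k\}$ is bounded;

**(B)** $c_k(X^k)^\nu\to0$ for $\nu\le0$ when $\{x^k\}$ is unbounded.

The condition $\varepsilon_k\to0$ gives (A). It also gives (B) for $-r\le\nu\le0$, which covers the exponents used in the proofs of [7]. Corollary 5.2 treats all $\nu\le0$.

**Definition 2.1** *A band is a pair of sequences with $0<\underline\varepsilon_k\le\overline\varepsilon_k\to0$. The parameters lie in the band if $\underline\varepsilon_k\le\varepsilon_k\le\overline\varepsilon_k$ for every $k$.*

Multiplying $F$ and all the $c_k$ by one positive constant does not change the iterates. In the constructions we may therefore assume that $\overline\varepsilon_k\le1/2$. Given $\mu_0\in(0,1/2]$, define
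$$\underline c_k=\underline\varepsilon_k\mu_k^r,\qquad \mu_{k+1}=\underline c_k\mu_k/2. \tag{2.3}$$
The next lemma bounds the parameters from below before $F$ has been chosen.

**Lemma 2.2** *Suppose that $m_0\ge\mu_0$, that $c_0,\dots,c_K$ lie in the band, and that*
$$x^{k+1}\ge(c_k/2)\,x^k \tag{2.4}$$
*for $k<K$. Then $m_k\ge\mu_k$ and $c_k\ge\underline c_k$ for $k\le K$.*

**Proof.** Use induction, together with $c_k\ge\underline\varepsilon_km_k^r$ and $m_{k+1}\ge c_km_k/2$. ∎

### 2.3 Sums of Ridge Functions

For $\gamma\in(0,1)$, fix a convex $C^\infty$ function $\phi:\mathbb R\to\mathbb R$ with
$$\phi=0\ \text{ on }(-\infty,0],\qquad \phi'>0\ \text{ on }(0,\infty),\qquad \phi'=1\ \text{ on }[\gamma,\infty).$$

**Lemma 2.3** *For any affine functions $\ell_1,\ell_2,\dots$ there are numbers $\Lambda_j>0$ with the following property. If $0<\lambda_j\le\Lambda_j$, then $\sum_j\lambda_j\|\nabla\ell_j\|<\infty$, and $g=\sum_j\lambda_j\phi(\ell_j)$ is a nonnegative convex $C^\infty$ function with $1$-Lipschitz gradient. It vanishes exactly where all the $\ell_j$ are nonpositive.*

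**Proof.** Take $\Lambda_j=2^{-j}(1+\max\phi'')^{-1}(1+|\ell_j(0)|+\|\nabla\ell_j\|)^{-j-1}$. Every derivative of $\phi$ of positive order is bounded. Hence the series and all its termwise derivatives converge locally uniformly, and $\|\nabla^2g\|\le1$. ∎

Building convex counterexamples from nested convex sets is an established technique; see [4] and its references. Our sets are intersections of half-spaces.

For a sum as in Lemma 2.3 we write
$$\theta_{kl}=\lambda_l\,\phi'(\ell_l(\bar x^k))/c_k\in[0,\lambda_l/c_k].$$
Term $l$ is *active* at step $k$ if $\ell_l(\bar x^k)>0$, that is, if $\theta_{kl}>0$. Both constructions use integers $0=k_0<k_1<\cdots$. *Stage $j$* consists of the steps $k$ with $k_{j-1}\le k<k_j$.

### 2.4 An Error Bound

The affine case uses the following consequence of Robinson's theorem on polyhedral multifunctions [10].

**Theorem 2.4** *Let $F(x)=Mx+q$ and $S^*\ne\emptyset$. There is $\tau>0$ such that, for every sufficiently small vector $e$, each solution $x$ of the NCP for $F+e$ satisfies $\operatorname{dist}(x,S^*)\le\tau\|e\|$.*

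## 3 The Construction for $1\le r<2$

In this section the variables are $x=(y_1,y_2,t,s)$. Each stage raises $t$ by about one and pushes $y_1$ and $y_2$ in opposite directions, with signs that alternate between stages. The pushes nearly cancel to first order. The second-order error of a long step, however, decreases both coordinates. The variable $s$ forces $c_k$ to be halved at each iteration, so that long steps cannot be avoided. A related drift toward the boundary occurs for multiplicative weights in zero-sum games [3].

### 3.1 The Function

Put $\kappa=1/50$, and let $\gamma>0$ be a sufficiently small absolute constant. All constants implied by $O(\cdot)$ in this section are absolute. Define $T_j=\gamma^{-1}+j$ for $j\ge0$, and for $j\ge1$ put
$$Y_j=Y(1-\gamma)^{\lfloor (j-1)/2\rfloor},\qquad \sigma_j=\kappa Y_j^{1-r}.$$
Since $r<2$, we can choose $Y\in(0,1/4]$ such that $T_j^rY_j^{2-r}\le\gamma$ for every $j\ge1$. Note that $\kappa\le\sigma_1\le\sigma_2\le\cdots$. Set
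$$b_i^j=(-1)^{i+j}\sigma_jT_j^r+\gamma\kappa T_j\quad(i=1,2),\qquad \ell_j(x)=T_j-t-\langle b^j,y\rangle .$$
For $l\le j$ we have
$$|b_i^l|\le(1+\gamma)\sigma_jT_j^r,\qquad |\langle b^l,y\rangle|\le\frac{\gamma\|y\|_\infty}{4Y_j}. \tag{3.1}$$

The set of starting points is
$$U=(Y/2,Y)^2\times(T_0-\gamma,T_0)\times(1/2,1),$$
and we take $\mu_0=Y/2$ in (2.3). Given $k_{j-1}$, choose first $\lambda_j\in(0,\Lambda_j]$ and then $k_j>k_{j-1}$ so that
$$\frac{2\sigma_jT_j^r}{\kappa}\,\lambda_j\sum_{k<k_{j-1}}\frac1{\underline c_k}\le\gamma2^{-j},
\qquad \overline\varepsilon_{k_j-1}\le\frac{\lambda_j}{2}. \tag{3.2}$$
Finally, let $F=\nabla f$, where
$$f(x)=\frac{s^2}{2}+\sum_{j\ge1}\lambda_j\phi(\ell_j(x)).$$

**Lemma 3.1** *The set $S^*$ is nonempty, and $y_1+y_2\ge50$ on $S^*$.*

**Proof.** At $y_1=y_2=1/(2\gamma\kappa)$, $s=0$, $t\ge0$, we have $\ell_j=-t$ for all $j$, so $f=0$. Thus $S^*$ is the zero set of $f$ in the orthant.

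Let $x\in S^*$. For all $j$ of a suitable parity, $\sum_i(-1)^{i+j}y_i\le0$. For these $j$, the inequality $\ell_j(x)\le0$ gives $T_j-t\le\gamma\kappa T_j(y_1+y_2)$. Dividing by $T_j$ and letting $j\to\infty$, we obtain $y_1+y_2\ge1/(\gamma\kappa)\ge50$. ∎

### 3.2 Analysis of One Stage

Consider the exact iteration from $U$, with parameters in the band. Write $x^k=(y^k,t_k,s_k)$ and $\bar x^k=(\bar y^k,\bar t_k,\bar s_k)$, and put
$$u_{kl}=t_k^r\theta_{kl},\qquad u_k=\sum_lu_{kl},\qquad p_{ik}=\sum_l\theta_{kl}b_i^l,\qquad d_k=c_ks_k^{-r}.$$
Equation (2.2) becomes
$$\bar t_k=t_k+u_k,\qquad \bar y_i^k=[y_i^k+(y_i^k)^rp_{ik}]_+,\qquad \bar s_k=\frac{d_ks_k}{1+d_k}. \tag{3.3}$$
As long as the iteration is defined, $t_k$ is nondecreasing, $s_k<1$, and $c_k\le d_k\le1/2$. Therefore $t$ and $s$ satisfy (2.4), and
$$c_{k+1}\le\tfrac12s_{k+1}^r\le\tfrac12d_ks_k^r=\tfrac12c_k. \tag{3.4}$$

The next lemma describes a stage, uniformly over the choices of parameters.

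**Lemma 3.2** *Suppose that the iterates are defined up to index $k_{j-1}$, that (2.4) holds for $k<k_{j-1}$, and that*
$$|t_{k_{j-1}}-T_{j-1}|\le2\gamma,\qquad \|y^{k_{j-1}}\|_\infty\le\tfrac32Y_j .$$
*Then every step of stage $j$ yields a positive point and satisfies (2.4), and $|t_{k_j}-T_j|\le2\gamma$. Moreover, for $i=1,2$, with $k$ ranging over the stage:*

**(a)** *$|y_i^{k+1}-y_i^k|\le y_i^k/2$ for each $k$, and $\sum_k|y_i^{k+1}-y_i^k|\le Y_j/8$;*

**(b)** *$\sum_kp_{ik}=\sigma_j\big((-1)^{i+j}+O(\gamma)\big)$;*

**(c)** *$|p_{ik}|\ge\sigma_j/5$ for at least one $k$.*

**Proof.** We use induction on the steps of the stage. Assume that (2.4) holds before step $k$, and that the iterates of the stage up to $x^k$ satisfy
$$T_{j-1}-2\gamma\le t\le T_j+2\gamma,\qquad 0<y_i\le2Y_j. \tag{3.5}$$
At these iterates $(T_j/t)^r=1+O(\gamma)$. Let $\sum'$ denote summation over the steps of the stage up to and including step $k$.

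We begin with the terms $l>j$. Put $v_k=\sum_{l>j}2\kappa^{-1}\sigma_lT_l^r\theta_{kl}$. Lemma 2.2 and (3.2) give
$$\sum\nolimits'v_k\le\gamma,\qquad \sum_{l>j}u_{kl}\le v_k,\qquad \sum_{l>j}\theta_{kl}|b_i^l|\le\sigma_jv_k. \tag{3.6}$$
Together with (3.1), this yields $|p_{ik}|\le\sigma_j(2u_k+\gamma)$. Hence
$$\bar y_i^k\le2Y_j+4\kappa Y_j(2u_k+\gamma)\le Y_j(3+u_k/2).$$
If $u_k\ge2$, then some term $l\le j$ is active, by (3.6). In that case (3.1) gives $\bar t_k<T_j+\gamma(3+u_k/2)/4$. It follows that $u_k<1+3\gamma+\gamma u_k/8$, a contradiction. Thus $u_k<2$ and $\|\bar y^k\|_\infty\le4Y_j$, and so
$$|\ell_l(\bar x^k)-(T_l-\bar t_k)|\le\gamma\qquad(l\le j). \tag{3.7}$$

By (3.7), a step at which a term $l\le j$ is active ends with $t<T_l+\gamma$. The other steps raise $t$ by at most $\gamma$ in total. Since $t$ is nondecreasing,
$$\bar t_k\le T_j+2\gamma,\qquad \sum\nolimits'u_k\le1+4\gamma,\qquad \sum\nolimits'\sum_{l<j}u_{kl}\le3\gamma. \tag{3.8}$$

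Now write
$$p_{ik}-(-1)^{i+j}\sigma_ju_k=\sum_l\theta_{kl}\big(b_i^l-(-1)^{i+j}\sigma_jt_k^r\big).$$
In absolute value, the term $l=j$ is $O(\gamma)\sigma_ju_{kj}$. The terms $l<j$ contribute at most $3\sigma_j\sum_{l<j}u_{kl}$, and the terms $l>j$ at most $2\sigma_jv_k$. By (3.6) and (3.8),
$$\sum\nolimits'\big|p_{ik}-(-1)^{i+j}\sigma_ju_k\big|=O(\gamma)\sigma_j. \tag{3.9}$$
In particular $\sum'|p_{ik}|\le\frac32\sigma_j$. Therefore
$$(y_i^k)^{r-1}|p_{ik}|\le3\kappa<\tfrac12,\qquad \sum\nolimits'(y_i^k)^r|p_{ik}|\le6\kappa Y_j\le Y_j/8 .$$
It follows that $\bar y^k\ge y^k/2>0$, so (2.4) holds at step $k$, and that $x^{k+1}=\bar x^k$ satisfies (3.5). This completes the induction and proves (a).

Put $A_k=\lambda_jt_k^r/c_k$, so that $u_{kj}=A_k\phi'(\ell_j(x^{k+1}))$. At the last step of the stage, (3.2) gives $A_k\ge2$. Since $u_k<2$, we must have $\ell_j(x^{k_j})<\gamma$, and (3.7) gives $t_{k_j}>T_j-2\gamma$. Thus $\sum_ku_k=1+O(\gamma)$, and (b) follows from (3.9).

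For (c), let $k$ be the first step of the stage with $A_k\ge1/4$. By (3.4), these numbers at least double at each step. Hence term $j$ has raised $t$ by at most $1/2$ during the earlier steps of the stage. By (3.6) and (3.8),
$$t_k\le T_{j-1}+\tfrac12+6\gamma .$$
If $\ell_j(x^{k+1})\ge\gamma$, then $u_k\ge A_k\ge1/4$. Otherwise (3.7) gives $t_{k+1}>T_j-2\gamma$, and $u_k\ge1/2-8\gamma\ge1/4$. In both cases (3.9) gives $|p_{ik}|\ge\sigma_j(1/4-O(\gamma))\ge\sigma_j/5$. ∎

### 3.3 Escape to Infinity

Two consecutive stages shrink $y$ enough for Lemma 3.2 to be applied again.

**Proposition 3.3** *For every $x^0\in U$ and all parameters in the band, the exact run is defined and satisfies $m_k\ge\mu_k$. Moreover, $t_k\to\infty$, $F(x^k)\to0$, and $\operatorname{dist}(x^k,S^*)\ge1$ for all $k$.*

**Proof.** We show, for every odd $j$, that the hypotheses of Lemma 3.2 hold with the stronger bound $\|y^{k_{j-1}}\|_\infty\le Y_j$. This is true for $j=1$.

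Assume it for an odd $j$. We have $Y_{j+1}=Y_j$ and $\sigma_{j+1}=\sigma_j$. The lemma applies to stage $j$ and then, by (a), to stage $j+1$. Over these two stages, the total variation of each $y_i$ is at most $Y_j/4$. It remains to prove that
$$y_i^{k_{j+1}}\le(1-\gamma)Y_j=Y_{j+2}. \tag{3.10}$$
This is clear if $y_i^{k_{j-1}}\le Y_j/2$. Otherwise $y_i\ge Y_j/4$ throughout the two stages.

In that case consider the decreasing function $h(y)=\int_y^1\xi^{-r}d\xi$. On $(0,2y]$ we have $h''\ge y^{-r-1}/8$. Taylor's formula, (3.3) and (a) give
$$h(y_i^{k+1})\ge h(y_i^k)-p_{ik}+\tfrac1{16}(y_i^k)^{r-1}p_{ik}^2 .$$
Sum this over both stages. By (b), the linear terms total $O(\gamma)\sigma_j$. By (c), one of the quadratic terms is at least
$$\frac1{16}\cdot\frac{Y_j^{r-1}}4\cdot\frac{\sigma_j^2}{25}=\frac{\kappa\sigma_j}{1600}.$$
Consequently
$$h(y_i^{k_{j+1}})\ge h(Y_j)+\sigma_j\Big(\frac{\kappa}{1600}-O(\gamma)\Big).$$
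On the other hand, $h((1-\gamma)Y_j)=h(Y_j)+O(\gamma)\sigma_j$. For small $\gamma$, this proves (3.10).

Thus Lemma 3.2 applies to every stage. In particular $t_k\to\infty$ and $y_i^k\le1/2$. Lemma 2.2 gives $m_k\ge\mu_k$, and Lemma 3.1 gives the bound on the distance. Finally, $s_k\to0$, and $\ell_l(x^k)\to-\infty$ for each $l$. Since $\sum_l\lambda_l\|\nabla\ell_l\|<\infty$, we obtain $F(x^k)\to0$. ∎

## 4 The Construction for $r\ge2$

In this range a coordinate that tends to zero can by itself drive another one to infinity. We first work in the plane, with variables $(t,s)$. We take $\gamma=1/2$, $\mu_0=1/2$, and starting points in $U_0=(1,2)\times(1/2,1)$.

For $j\ge1$ put
$$R_j=4^{-j},\qquad b_j=R_j^{r-1}/j\le R_j/j,\qquad \ell_j(t,s)=s-R_j-b_jt.$$
Given $k_{j-1}$, choose $\lambda_j\in(0,\Lambda_j]$ and then $k_j>k_{j-1}$ so that
$$\lambda_j\sum_{k<k_{j-1}}\frac1{\underline c_k}\le\frac{R_j}4,\qquad \overline\varepsilon_{k_j-1}<\lambda_j\phi'(R_j). \tag{4.1}$$
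Let $g=\sum_j\lambda_j\phi(\ell_j)$.

**Lemma 4.1** *For $F=\nabla g$, every starting point in $U_0$ and all parameters in the band, the exact run is defined and satisfies $m_k\ge\mu_k$. The sequence $t_k$ is nondecreasing, and*
$$t_{k_j}\ge\frac{12^{-r}}4\sum_{i=2}^j\frac1i\qquad(j\ge1). \tag{4.2}$$

**Proof.** We have $\partial_tg\le0\le\partial_sg$. Also $\partial_sg(t,0)=0$ for $t\ge0$, so $\partial_sg\le s$ on the orthant. With $d_k=c_ks_k^{-r}$, equation (2.2) gives
$$\bar t_k\ge t_k,\qquad s_k\ge\bar s_k\ge\frac{d_ks_k}{1+d_k}\ge\frac{c_ks_k}2.$$
Hence the run is defined and Lemma 2.2 applies. Moreover,
$$s_k-s_{k+1}=s_k^r\sum_l\theta_{kl},\qquad t_{k+1}-t_k=t_k^r\sum_lb_l\theta_{kl}.$$

By (4.1), the terms $l>j$ lower $s$ by at most $R_j/8$ before index $k_j$. A step at which a term $l\le j$ is active ends with $s>R_j$, and $s_0>R_j$. Thus $s_{k_j}\ge\frac78R_j$.

At $k=k_j-1$ we have
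$$\lambda_j\phi'(\ell_j(x^{k_j}))\le d_k(s_k-s_{k+1})\le\overline\varepsilon_k .$$
So (4.1) gives $\ell_j(x^{k_j})<R_j$, and hence $s_{k_j}<R_j(2+t_{k_j}/j)$.

We prove (4.2) by induction. It is immediate if $j=1$ or $t_{k_j}>j-1$. Otherwise, the two bounds on $s$ give
$$\tfrac72R_j\le s_{k_{j-1}}<12R_j,\qquad s_{k_j}<3R_j.$$
The terms $l\le j$ therefore lower $s$ by at least $R_j/4$ during stage $j$. Summing over that stage, we get
$$\sum_k\sum_{l\le j}\theta_{kl}\ge(12R_j)^{-r}R_j/4 .$$
Since $t_k\ge1$ and $b_l\ge b_j$ for $l\le j$, the stage raises $t$ by at least $12^{-r}/(4j)$. ∎

A third variable moves the solutions away from the runs. Since (4.2) is uniform, there are integers $K_i$ such that every run of Lemma 4.1 has $t_k\ge3i$ for $k\ge K_i$. With weights $\lambda_i'$ supplied by Lemma 2.3, define
$$f(y,t,s)=g(t,s)+\sum_{i\ge1}\lambda_i'\,\phi\Big(3-y-\frac ti-\frac{3s}{\mu_{K_i}}\Big),\qquad U=(1,2)\times U_0 .$$

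**Proposition 4.2** *For $F=\nabla f$, the set $S^*$ is nonempty and all the conclusions of Proposition 3.3 hold.*

**Proof.** The zero set of $f$ in the orthant is $\{y\ge3,\ t\ge0,\ s=0\}$, so this set is $S^*$.

Let $(t_k,s_k)$ be a run of Lemma 4.1, and let $y_0\in(1,2)$. For all $i$ and $k$, either $t_k\ge3i$ or $s_k\ge\mu_k\ge\mu_{K_i}$. Hence the added terms have zero gradient at $(y_0,t_k,s_k)$. These points therefore satisfy (2.2), and $m_k$ is the same as in the plane. By uniqueness, they form the exact run from $(y_0,t_0,s_0)$.

The distance to $S^*$ exceeds $1$ because $y_0<2$. Finally, $\ell_l(t_k,s_k)\to-\infty$ for each $l$, so $F(x^k)\to0$. ∎

## 5 Divergence and Convergence

We can now state the main result.

**Theorem 5.1** *Let $r\ge1$ and let a band be given. Put $n=4$ if $r<2$, and $n=3$ otherwise. There are a convex $C^\infty$ function $f$ on $\mathbb R^n$, with Lipschitz gradient $F$ and $S^*\ne\emptyset$, and a nonempty open set $U$ of positive vectors, with the following property. For every $x^0\in U$ and every choice of parameters in the band, the exact run is defined, and*
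$$\|x^k\|\to\infty,\qquad F(x^k)\to0,\qquad \operatorname{dist}(x^k,S^*)\ge1\ \text{ for all }k.$$

**Proof.** Rescale the band as in Section 2.2, and apply Lemma 3.1 and Propositions 3.3 and 4.2. ∎

Along these runs $D_k(\bar x^k-x^k)=-F(x^{k+1})\to0$. By [7, Theorem 5.4], they are minimizing sequences for the implicit Lagrangian. The conclusion of that theorem therefore cannot be strengthened to $\operatorname{dist}(\bar x^k,S^*)\to0$, even for smooth convex problems.

The next result answers the question of [7] under the strongest reading of (B).

**Corollary 5.2** *For every $r\ge1$ there is a band for which all the runs in Theorem 5.1 satisfy (A), and satisfy (B) for every $\nu\le0$.*

**Proof.** In both constructions $\mu_0\le1/2$ depends only on $r$. By (2.3), $\mu_k$ depends only on $r$ and $\underline\varepsilon_0,\dots,\underline\varepsilon_{k-1}$. We can thus choose the band recursively with $\overline\varepsilon_k\le\mu_k^{k+1}$. Since $m_k\ge\mu_k$, we get $\|c_k(X^k)^\nu\|\le\mu_k^{k+1+\nu}\to0$. Hypothesis (A) is vacuous for an unbounded run. ∎

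We now show that no monotone affine function behaves in this way. The key is an analogue of the bound of Stewart [13] and Todd [14] on scaled projections.

**Lemma 5.3** *Let $M$ be positive semidefinite, not necessarily symmetric. Then $(M+D)^{-1}D$ and $D(M+D)^{-1}$ are bounded uniformly over the diagonal matrices $D$ with diagonal entries in $(0,1]$.*

**Proof.** By transposition it suffices to treat the first matrix. Let $u=(M+D)^{-1}Dv$ with $\|v\|_\infty\le1$, so that $Mu=D(v-u)$. Put $I=\{i:|u_i|>1\}$ and $\chi_i=\operatorname{sign}u_i$ for $i\in I$. Then
$$\chi_i(Mu)_i<0\quad(i\in I),\qquad |u_i|\le1,\ \ |(Mu)_i|\le2\quad(i\notin I).$$

Suppose that such vectors $u$ form an unbounded set. Take a sequence of them, with common $I$ and $\chi$, such that $\|u\|\to\infty$ and $u/\|u\|\to z\ne0$. Outside $I$ we have $z_i=(Mz)_i=0$. On $I$ we have $\chi_iz_i\ge0\ge\chi_i(Mz)_i$. Thus $z^TMz\le0$, which forces $(M+M^T)z=0$.

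However, any member $u$ of the sequence satisfies $z^TMu<0$ and $u^TMz\le0$. This contradicts $u^T(M+M^T)z=0$. ∎

The lemma makes the error bound argument for the classical proximal method (see [9]) independent of the metric.

**Theorem 5.4** *Let $r\ge1$, let $F(x)=Mx+q$ be monotone, and let $S^*\ne\emptyset$. Every run with $\varepsilon_k\to0$ and $\sum_k\beta_k<\infty$ has finite length and converges to a solution.*

**Proof.** Take $k$ so large that $\varepsilon_k\le1$. Let $J(z)$ be the solution of the NCP for $x\mapsto F(x)+D_k(x-z)$. The map $J$ is continuous and piecewise affine, and it fixes every point of $S^*$. On each piece its linear part is $N_\alpha D_k$, where $N_\alpha$ is the inverse of a principal submatrix of $M+D_k$, padded with zeros.

Integrating along the segment from $a\in S^*$ to $x^k$, we obtain
$$\bar x^k-a=ND_k(x^k-a),$$
where $N$ is a convex combination of the $N_\alpha$. Put $e^k=D_k(\bar x^k-x^k)$. Lemma 5.3, applied to the principal submatrices of $M$, gives a constant $C$, depending only on $M$, such that
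$$\|\bar x^k-x^k\|\le C\|x^k-a\|,\qquad \|e^k\|\le C\|D_k(x^k-a)\|.$$
With $a$ fixed, the second inequality and (2.1) show that $e^k\to0$. The first gives $\|\bar x^k-x^k\|\le C\rho_k$, where $\rho_k=\operatorname{dist}(x^k,S^*)$.

The point $\bar x^k$ solves the NCP for $F+e^k$. For large $k$, Theorem 2.4 therefore yields
$$\rho_{k+1}\le\tau C\varepsilon_k\rho_k+\beta_{k+1}\le\tfrac12\rho_k+\beta_{k+1}.$$
Hence $\sum_k\rho_k<\infty$. Since $\|x^{k+1}-x^k\|\le C\rho_k+\beta_{k+1}$, the run has finite length. Its limit lies in the closed set $S^*$. ∎

It remains to examine the role of the band. For $r<2$, every solution is stable, whatever the parameters.

**Lemma 5.5** *Let $1\le r<2$, let $F$ be continuous and monotone, and let $a\in S^*$. For each $\rho>0$ there is $\omega>0$ such that every run with*
$$\|x^K-a\|\le\omega,\qquad \sum_{k>K}\beta_k^{2-r}\le\omega$$
*satisfies $\|x^k-a\|<\rho$ for all $k\ge K$.*

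**Proof.** We use the Bregman distance
$$V(x)=\sum_iV_i(x_i),\qquad V_i(x_i)=\int_{a_i}^{x_i}(\xi-a_i)\xi^{-r}d\xi .$$
Write $x=x^k$, $\bar x=\bar x^k$ and $\Delta=\bar x-x$. The variational inequalities for $\bar x$ and $a$, together with monotonicity, give
$$\sum_ix_i^{-r}(\bar x_i-a_i)\Delta_i\le0. \tag{5.1}$$
By the Cauchy–Schwarz inequality, it follows that
$$\sum_ix_i^{-r}(\bar x_i-a_i)^2\le\sum_ix_i^{-r}(x_i-a_i)^2. \tag{5.2}$$
Since $r<2$, the right-hand side tends to zero as $x\to a$. So $\bar x\to a$, uniformly in $c_k$.

For $x$ near $a$ we then have
$$V_i(\bar x_i)-V_i(x_i)\le V_i'(x_i)\Delta_i+x_i^{-r}\Delta_i^2=x_i^{-r}(\bar x_i-a_i)\Delta_i .$$
If $a_i=0$, this holds because $V_i$ is concave. If $a_i>0$, it follows from Taylor's formula and $V_i''(a_i)=a_i^{-r}$. By (5.1), $V(\bar x)\le V(x)$.

Near $a$, the function $V$ is Hölder continuous with exponent $2-r$. After reducing $\rho$, and for small $\omega$, we obtain
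$$V(x^{k+1})\le V(x^k)+C\beta_{k+1}^{2-r}\qquad\text{whenever }k\ge K\text{ and }\|x^k-a\|<\rho .$$
Since $V(a)=0$ and $V$ has a positive lower bound outside this ball, the claim follows by induction when $\omega$ is small. ∎

**Theorem 5.6** *Let $1\le r<2$, let $F$ be continuous and monotone with $S^*\ne\emptyset$, and fix $x^0>0$.*

**(i)** *If $\varepsilon_k\to0$ and $\sum_k\beta_k^{2-r}<\infty$, then either the run converges to a solution or $\|x^k\|\to\infty$.*

**(ii)** *If, in addition, $c_0$ and $\sum_k\beta_k^{2-r}$ are sufficiently small, depending on $F$, $r$ and $x^0$, then the run converges to a solution.*

**(iii)** *Suppose that $F$ is the Lipschitz gradient of a convex function and that $F(a)=0$ for some $a\ge0$. For every sufficiently large $c$, the exact run with $c_k\equiv c$ is defined and converges to a solution.*

**Proof.** (i) Suppose that $x^{k+1}\to a$ along a subsequence. Along it, $\bar x^k\to a$, and (2.1) gives $D_k(\bar x^k-x^k)\to0$. Hence $a\in S^*$, and Lemma 5.5 shows that $x^k\to a$.

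(ii) Use the norm defined by $(X^0)^{-r}$. By (5.1), $\bar x^0$ is at least as close to $x^0$ as any solution is. As $c_0\to0$, every cluster point of $\bar x^0$ is a solution. Hence $\bar x^0$ tends to the projection of $x^0$ onto the closed convex set $S^*$. Lemma 5.5, applied at this projection with $K=1$, shows that the run is bounded. Now (i) applies.

(iii) Define $V$ using this $a$, and let $\Omega=\{x>0:V(x)\le V(x^0)\}$. This set is bounded because $r<2$. Since $r\ge1$, the coordinates with $a_i>0$ are bounded away from zero on $\Omega$.

By (5.2), $\bar x$ and $F(\bar x)$ are bounded uniformly over $x\in\Omega$ and $c>0$. For large $c$, (2.2) therefore gives
$$\Delta_i=-x_i^rF_i(\bar x)/c,\qquad |\Delta_i|\le x_i/2 .$$
Let $L>0$ be a Lipschitz constant of $F$. We use concavity of $V_i$ when $a_i=0$, Taylor's formula when $a_i>0$, and the cocoercivity inequality $\langle F(\bar x),\bar x-a\rangle\ge\|F(\bar x)\|^2/L$. For large $c$, and with $C$ independent of $c$, they give
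$$V(\bar x)-V(x)\le-\frac1c\langle F(\bar x),\bar x-a\rangle+\frac C{c^2}\|F(\bar x)\|^2\le-\frac{\|F(\bar x)\|^2}{2Lc}.$$
So the run stays in $\Omega$ and $F(x^k)\to0$. It has a cluster point in $S^*$, and Lemma 5.5 gives convergence. ∎

The functions of Section 3 satisfy the assumptions of all three parts. For them, neither bound of the band can be dropped from Theorem 5.1.

## Conclusion

The boundedness assumption in the convergence theorem of [7] cannot be removed for any $r\ge1$, even for smooth convex minimization with exact subproblems. No choice of parameters confined to a prescribed band avoids the failure. With vanishing regularization and summable errors, the assumption can be removed for monotone linear problems. For $r<2$, the divergence of our examples is caused by the choice of parameters, since a large constant parameter restores convergence.

Our functions depend on the band, and we have not determined the least possible dimension. We also leave open whether, for $r<2$, an adaptive rule that is not confined to any band can solve every solvable monotone problem.
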